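\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PSB}{\textsf{PSB}}
\newtheorem{fact}{\textbf{Fact}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}

\begin{document}

\title{Randomized Emulation of a FIFO Output-Queued Switch by a Benes Network with No Speedup and Polylogarithmic Lag}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An output-queued switch delays a packet only when other packets want the same output. A Benes network needs just $O(N\log N)$ two-port modules for $N$ ports, but packets also contend inside it. We show that this contention can be hidden behind a fixed lag, with no data link faster than a port. Take any arrival sequence that is independent of the algorithm's random choices and that a FIFO output-queued switch clears within $T$ slots, including sequences at full load or in overload. With probability $1-\delta$, our algorithm delivers every packet exactly $\Delta=O(\log N\log^2(NT/\delta))$ slots after that switch does. The algorithm is distributed and uses separate control channels of polylogarithmic width. The backlog waits in the middle column, and every other module has four FIFO queues of polylogarithmic size.

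For polynomial $T$ and $1/\delta$ the lag is $O(\log^3N)$. On such horizons we prove that every deterministic online algorithm needs lag $\Omega(N)$, and that emulating two strict priority classes needs lag $\Omega(N^{1/3})$ even with randomization.
\end{abstract}

\section{Introduction}
Congestion control and scheduling schemes for data centers are often designed as if the network were one large switch. The ideal version of that switch is output-queued: a packet moves at once to a queue at its output and is unaffected by all other traffic. Such a switch needs memories that are $N$ times faster than its ports, so large networks are assembled from small modules instead.

Huang and Walrand \cite{hw} proposed a Benes network for this purpose. They showed that four queues per module suffice for stability and near-optimal utility under i.i.d.\ arrivals, and they observed polylogarithmic delay in simulations. In terms of long-run rates, their network matches the ideal switch. We ask whether a Benes network can match it \emph{packet by packet}, with no statistical assumption and no spare capacity.

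We show that it can. Our algorithm, Paired Self-Balancing (\PSB), is randomized and distributed. On any traffic of polynomial duration that does not depend on its random choices, it reproduces with high probability all departures of the FIFO output-queued switch, shifted by $O(\log^3N)$ slots (Theorem~\ref{thm:main}). Since the shift is exact, the result extends to sources that react to deliveries (Corollary~\ref{cor:loop}). It also holds over an infinite horizon if the ideal switch has bounded queues and a small loss probability is allowed (Theorem~\ref{thm:inf}). Two lower bounds show that the lag becomes polynomial in $N$ if randomization is forbidden, or if FIFO is replaced by strict priorities (Theorems~\ref{thm:det} and~\ref{thm:prio}).

The emulation of output queueing has a long history. \cite{cgmp} emulates it with a crossbar that runs at twice the port rate. \cite{izm} stores packets in a middle stage until their departure times, as we do, but uses a constant factor of extra memory bandwidth. Without speedup, the parallel packet switch of \cite{im} has a lag bound at least linear in $N$, and the load-balanced switch of \cite{kes} has an $O(N^2)$ bound on its additional mean delay. \cite{ah} proves a linear lower bound for parallel packet switches whose inputs exchange no information.

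Smaller delays are known for restricted traffic. \cite{st} obtains mean delay $O(\log N/(1-\rho))$ on butterflies with random traffic at load $\rho<1$, and \cite{aw} approaches the optimal queue scaling for input-queued switches with stochastic arrivals. \cite{ofan} studies collective traffic at full load in fat trees, where random spraying builds queues that grow as the square root of the message length and destination-based rotation does not. To our knowledge, no earlier design built from bounded-degree modules has polylogarithmic lag on arbitrary traffic without speedup.

Our construction draws on several known ideas. Routing a Benes network by repeated halving is classical \cite{benes,lpv}. Halving the edges of a graph online is the carpool problem of \cite{carpool}, whose adversary we adapt for Theorem~\ref{thm:det}. Our sign rule is the self-balancing walk of Alweiss, Liu and Sawhney \cite{als}, applied to many vectors at once. Dyadic intervals are a standard tool for online interval discrepancy \cite{bjss,als}, and a fixed delay per hop is used for jitter control in \cite{vzf}. Our contribution to the upper bound is the reduction. We balance the two halves of the network on different clocks, keep errors from accumulating across columns, and pair packets so that even a burst aimed at one output can be routed in parallel.

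Section~\ref{sec:model} gives the model, and Section~\ref{sec:label} labels the network. Section~\ref{sec:parts} explains the components of \PSB, and Section~\ref{sec:alg} states the algorithm and its guarantees. Section~\ref{sec:limits} gives the lower bounds, and Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

\section{System model}\label{sec:model}
A Benes network connects $N=2^n$ input servers to $N$ output servers, where $n\ge2$. Time is slotted. Each link carries at most one packet per slot, in the forward direction, and a packet crosses at most one link per slot. Packets may wait at input servers and in modules. They are not split, copied or coded. A packet is \emph{delivered} in the slot in which it crosses its last link.

Each link also has a two-way \emph{control channel}, which carries no packets. An algorithm is \emph{online} if its actions depend only on past and present arrivals. It is \emph{distributed} if its nodes share a clock and an initial random seed, and otherwise communicate only over the links and control channels, at one hop per slot.

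\subsection{Traffic and the reference switch}
Each input receives at most one packet per slot. Destinations are unrestricted. We write $a(p)$ for the arrival slot of packet $p$.

The \emph{reference switch} serves each output in order of arrival, breaking ties by input number. The departure slot of $p$ is
\begin{equation}\label{eq:fifo}
d(p)=\max\{a(p),\,d(p')+1\},
\end{equation}
where $p'$ is the preceding packet for the same output, and $d(p)=a(p)$ if there is none. An arrival sequence has \emph{horizon} $T$ if $d(p)<T$ for all $p$. It has \emph{waiting bound} $Q$ if $d(p)-a(p)\le Q$ for all $p$. Any sequence whose arrivals lie in the first $T_0$ slots has horizon $NT_0$.

\subsection{Emulation and objective}
The network \emph{emulates} the reference switch \emph{with lag $\Delta$} if every packet $p$ is delivered in slot $d(p)+\Delta$. In that case packets arrive in order, and an overloaded output has no effect on the others. We want $\Delta$ to be small. Every path has $2n$ links, so $\Delta\ge2n-1$.

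An arrival sequence is \emph{oblivious} if it is independent of the random choices of the algorithm. In proofs we condition on such a sequence and treat it as fixed.

\subsection{Discussion}
The algorithm of \cite{hw} splits traffic by fair coins, which balances the links on average. At full load, however, the number of packets assigned to a link in $T$ slots exceeds $T$ by order $\sqrt T$ with constant probability. Each routing choice must therefore correct earlier ones, and it must do so in both halves of the network.

\section{Benes network structure and labeling}\label{sec:label}
\subsection{Subnetworks and routes}
The network consists of a column of $N/2$ \emph{entry modules}, two Benes networks of half the size, and a column of $N/2$ \emph{exit modules} \cite{benes}. Entry module $i$ joins inputs $2i$ and $2i+1$ to input $i$ of each smaller network. Exit modules are wired symmetrically. The recursion ends at single modules, which form the \emph{middle column}.

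A route is a string $b_1(p),\dots,b_{n-1}(p)$ of signs, where $+1$ selects the upper subnetwork. A string $w\in\{\pm1\}^k$ names a subnetwork of \emph{depth} $k$. Its input links, output links, entry modules and exit modules are also said to have depth $k$.

A packet from input $s$ whose route begins with $w$ enters that subnetwork on its input link $\lfloor s/2^k\rfloor$. So each input link of depth $k$ serves a \emph{block} of $2^k$ consecutive ports. The same holds for output links.

\subsection{Stamps and balanced groups}
Divide time into \emph{frames} of $L$ slots. On input links and at entry modules, the \emph{stamp} of $p$ is $\alpha(p)=L\lfloor a(p)/L\rfloor$. On output links and at exit modules, its stamp is $d(p)$.

A \emph{group} $U$ of depth $k\le n-2$ consists of the entry modules, or of the exit modules, with indices in an interval $[j2^r,(j+1)2^r)$ in one subnetwork of depth $k$. Let $S_U(t)$ be the sum of $b_{k+1}(p)$ over the packets routed through $U$ with stamp at most $t$. We call $U$ \emph{$K$-balanced} if
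\begin{equation}\label{eq:bal}
|S_U(t)|\le K\sqrt{|U|}\quad\text{for all }t.
\end{equation}

Consider an input or output link of a subnetwork $w$ of depth $k$. For $0\le l<k$, let $U_l$ be the set of modules of depth $l$ in subnetwork $(w_1,\dots,w_l)$ that lie on the same side as the link and serve its block. This is a group of $2^{k-l-1}$ modules. We call $U_0,\dots,U_{k-1}$ the \emph{supporting groups} of the link.

\begin{lemma}\label{lem:load}
Suppose that the supporting groups of a link are $K$-balanced. Then, for all $t\le t'$, at most $t'-t+L+4K$ packets routed over the link have stamps in $[t,t']$. $\Diamond$
\end{lemma}
\begin{IEEEproof}
Fix $t$. Let $X_l$ count the packets of the link's block that have stamp at most $t$ and a route beginning with $w_1,\dots,w_l$. Then
\[
X_{l+1}=\tfrac12\big(X_l+w_{l+1}S_{U_l}(t)\big).
\]
By (\ref{eq:bal}),
\[
|X_k-2^{-k}X_0|\le K\sum_{r\ge0}2^{-r-1}2^{r/2}\le2K.
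\]
Apply this at $t'$ and at $t-1$, and subtract. Each of the $2^k$ ports of the block has at most $t'-t+L$ packets with stamps in $[t,t']$, which gives the bound.
\end{IEEEproof}

\section{Intuition and key components of Paired Self-Balancing}\label{sec:parts}
\subsection{The idea}
Every packet goes promptly to the middle column and waits there until it is due. The first half of the network then runs on arrival times, in which each input has at most one packet per slot. The second half runs on departure times, in which each output has at most one packet per slot. An even fractional split would therefore overload no link, whatever the traffic.

The difficulty is that one route must serve both halves. It is chosen soon after the packet arrives, when the packets that will be its neighbors in the second half may not yet exist. We choose routes one sign at a time, using counters that record the imbalance already created at each future departure time.

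Throughout, $T=2^h$ with $h\ge1$ is a horizon known to the algorithm.

\subsection{Pairs and counters}
Fix a depth $k\le n-2$ and a frame, and suppose that the packets of the frame know $b_1,\dots,b_k$. Each packet $p$ then knows its entry module $u(p)$ and its exit module of depth $k$.

At each exit module, sort the packets of the frame by $d(p)$, breaking ties by output number. Pair the first with the second, the third with the fourth, and so on. If their number is odd, the last is a \emph{single}. Each pair $(p,q)$ receives a sign $\sigma$ and sets $b_{k+1}(p)=\sigma$ and $b_{k+1}(q)=-\sigma$. A single $p$ receives a sign $\sigma$ and sets $b_{k+1}(p)=\sigma$.

Each entry module $u$ has a counter $x_u$. Each exit module $m$ has a counter $y_{m,J}$ for every dyadic interval $J\subseteq[0,T)$. Let $z$ be the vector of all counters of depth $k$, initially zero, and let $e_u$ and $e_{m,J}$ be its coordinate vectors. Write $\mathcal D[t,t')$ for the partition of $[t,t')$ into maximal dyadic intervals, which has at most $2h$ parts. The \emph{vector} of a pair $(p,q)$ at exit module $m$ is
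\[
v=e_{u(p)}-e_{u(q)}+\sum_{J\in\mathcal D[d(p),d(q))}e_{m,J},
\]
and the vector of a single $p$ is
\[
v=e_{u(p)}+\sum_{J\in\mathcal D[d(p),T)}e_{m,J}.
\]
Choosing the sign $\sigma$ adds $\sigma v$ to $z$.

\begin{fact}\label{fact:vec}
(a) Every vector has $\|v\|^2\le2h+2$. (b) Within a frame, each counter $y_{m,J}$ occurs in at most one vector. (c) For each group $U$ and each $t\in[0,T)$, $S_U(t)$ is the sum of at most $(h+1)|U|$ distinct counters, all read after the same frame. These counters and this frame depend only on $U$ and $t$. $\Diamond$
\end{fact}

Part (a) is immediate. Part (b) holds because the time intervals of the pairs and the single at one module are disjoint. For an entry group, (c) uses the counters $x_u$ after the frame containing $t$. For an exit group, a pair or single contributes $\sigma$ to $S_U(t)$ if its interval contains $t$, and zero otherwise. Hence $S_U(t)=\sum_{m\in U}\sum_{J\ni t}y_{m,J}$ after the last frame.

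Part (b) is the purpose of pairing. Without it, up to $NL$ packets could act on one counter at the same time.

\subsection{The sign rule}
Let $\mathcal V_f$ be the list of vectors of frame $f$, and let $z_f$ be the counter vector before that frame. For a parameter $M$, the signs of the frame are drawn independently, given the past, with means
\begin{equation}\label{eq:rule}
\E[\sigma_v\mid\text{past}]=-\ip{z_f}{v}/M.
\end{equation}
If the right side lies outside $[-1,1]$, it is \emph{clipped} to that interval. Let $G_f$ be the event that no clipping occurs before frame $f$. The next lemma is a batch form of the analysis in \cite{als}.

\begin{lemma}\label{lem:walk}
Suppose that the lists $\mathcal V_f$ are fixed in advance and that
\begin{equation}\label{eq:spec}
\sum_{v\in\mathcal V_f}\ip{\theta}{v}^2\le M\|\theta\|^2\quad\text{for all }f\text{ and }\theta.
\end{equation}
Then, for every $f$, every vector $c\ne0$ and every $a>0$,
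\[
\Pr\big(G_f,\ |\ip{c}{z_f}|>a\big)\le2\exp\Big(-\frac{a^2}{2M\|c\|^2}\Big).\quad\Diamond
\]
\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\subsection{Release times and queue structure}
Number the links of a path $0,\dots,2n-1$. For a parameter $W$, the \emph{release time} of $p$ on its link $j$ is
\[
(n+1)L+jW+\begin{cases}\alpha(p),&j<n,\\ d(p),&j\ge n.\end{cases}
\]
The term $(n+1)L$ leaves time to compute the route. In each slot, a link sends a packet with the earliest release time among those waiting and already released. A packet is discarded if it is not sent in one of the $W$ slots that begin with its release. Put
\begin{equation}\label{eq:lag}
\Delta=(n+1)L+(2n-1)W.
\end{equation}

\begin{lemma}\label{lem:fwd}
Let $W\ge L+4K$, and suppose that each packet knows its route and departure slot by its first release time.
\begin{itemize}
\item[(a)] Every packet $p$ is either discarded or delivered in slot $d(p)+\Delta$. It is delivered if every group that contains a module of its route is $K$-balanced.
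\item[(b)] A module outside the middle column needs only four FIFO queues and holds at most $4W$ packets. Under a waiting bound $Q$, a middle module holds at most $2(Q+L+2W)$ packets. $\Diamond$
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\section{The Paired Self-Balancing algorithm (\PSB)}\label{sec:alg}
\subsection{Constructing \PSB}
Given $T$ and $\delta\in(0,1)$, let $L=\Theta(n^2)$ be the power of two provided by Lemma~\ref{lem:impl} below. Set
\begin{gather*}
\Lambda=\lceil\log_2(2NT/\delta)\rceil,\qquad K=\max\{L,320\Lambda^2\},\\
W=5K,\qquad M=40K.
\end{gather*}

\underline{\textsf{Paired Self-Balancing (PSB)}} For each frame:
\begin{itemize}
\item \underline{\textsf{Stamping:}} Compute $d(p)$ from (\ref{eq:fifo}) for every packet of the frame.
\item \underline{\textsf{Routing:}} For $k=0,\dots,n-2$, form the pairs and singles of depth $k$, draw their signs by (\ref{eq:rule}), set $b_{k+1}$, and update the counters of depth $k$.
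\item \underline{\textsf{Forwarding:}} Send the packets along their routes according to their release times. $\Diamond$
\end{itemize}

\subsection{Performance analysis}
\begin{theorem}\label{thm:main}
For every oblivious arrival sequence of horizon $T$, with probability at least $1-\delta$, \PSB{} emulates the reference switch with lag
\[
\Delta=O\big(\log N\,\log^2(NT/\delta)\big).
\]
The algorithm is distributed, with $O(n^3\Lambda^2)$ bits per slot on each control channel. Each module outside the middle column holds $O(\Lambda^2)$ packets in four FIFO queues. $\Diamond$
\end{theorem}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

Traffic under end-to-end congestion control is not oblivious. However, a successful emulation reveals nothing about the routes through its deliveries. By the \emph{ideal system} we mean the reference switch followed by a delay of $\Delta$ slots.

\begin{corollary}\label{cor:loop}
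Suppose that the arrivals in each slot are determined by earlier arrivals, earlier deliveries, and random variables independent of \PSB. Suppose also that in the ideal system they have horizon $T$. Then, with probability at least $1-\delta$, all arrivals and deliveries under \PSB{} equal those in the ideal system. $\Diamond$
\end{corollary}
\begin{IEEEproof}
The sequence $\omega$ produced in the ideal system is oblivious. Fix random choices for which \PSB{} succeeds on $\omega$. If the real and ideal histories agree before slot $t$, they have the same arrivals in slot $t$. Since \PSB{} is online and succeeds on $\omega$, they also have the same deliveries in slot $t$. The claim follows by induction.
\end{IEEEproof}

The next theorem removes the horizon at the price of a small loss.

\begin{theorem}\label{thm:inf}
Let $Q\ge1$ and $\delta\in(0,1)$. There are online algorithms with the following guarantee on every infinite oblivious sequence with waiting bound $Q$. Each packet $p$ is delivered in slot $d(p)+\Delta$ with probability at least $1-\delta$, and is discarded otherwise. One can take
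\begin{itemize}
\item[(a)] $\Delta=O(n\log^2(NQ/\delta))$ for a distributed algorithm whose control channels have width polylogarithmic in $NQ/\delta$;
\item[(b)] $\Delta=O(n\log^{3/2}(2nQ/\delta))$ for a centralized algorithm with no limit on computation. $\Diamond$
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

When $Q$ and $1/\delta$ are polylogarithmic in $N$, the lag in (b) is within a factor $O((\log\log N)^{3/2})$ of the path length.

Theorem~\ref{thm:inf} also applies to the utility problem of \cite{hw}. Take any admission policy that is run against the reference switch, injects at most one packet per input per slot, and has waiting bound $Q$. On the Benes network, each flow keeps at least a fraction $1-\delta$ of its rate. If the utilities have slope at most $\beta$, the total utility falls by at most $\beta\delta N$. The delay of each delivered packet rises by exactly $\Delta$.

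\subsection{Discussion on implementation}
The stamping step and the $n-1$ routing steps form a pipeline. Each step needs only sorting, prefix computations and access to counters.

\begin{lemma}\label{lem:impl}
There is a power of two $L=\Theta(n^2)$ for which stamping and routing have a distributed implementation with $O(n^3\Lambda^2)$ bits per slot on each control channel. On an oblivious sequence of horizon $T$, with probability at least $1-\delta/2$, it gives every packet its departure slot and its route by its first release time. $\Diamond$
\end{lemma}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

The middle modules store the counters and keep the backlog sorted by departure slot, so they are more complex than the others. The term ``no speedup'' refers to the data links. The control traffic is additional, although it does not grow with the packet length. Our constants are large, and the results should be read as scaling laws.

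\section{Limits of emulation}\label{sec:limits}
The bounds in this section hold for centralized online algorithms with unlimited buffers and computation. We also allow early delivery. An algorithm \emph{meets lag} $\Delta$, for an integer $\Delta\ge1$, if it delivers every packet $p$ by slot $d(p)+\Delta$.

\begin{theorem}\label{thm:det}
Let $\Delta\le N/64$. There is a family of $2^{O(\Delta^3)}$ arrival sequences, with horizon $O(\Delta^6)$ and waiting bound $O(\Delta^3)$, such that no deterministic online algorithm meets lag $\Delta$ on all of them. Hence every randomized online algorithm fails on one of them with probability at least $2^{-O(\Delta^3)}$. $\Diamond$
\end{theorem}
\begin{IEEEproof}
See Appendix F.
\end{IEEEproof}

On horizons of order $N^6$, randomization therefore reduces the lag from $\Omega(N)$ to $O(\log^3N)$. The second assertion shows that some dependence of the lag on $\delta$ is necessary.

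\PSB{} relies on knowing $d(p)$ when $p$ arrives. This fails for a \emph{two-priority} reference switch. There each packet is marked high or low, each class is served in FIFO order, and an output serves a low packet only when it has no high packet.

\begin{theorem}\label{thm:prio}
Let departure slots be those of the two-priority switch. For every $\Delta$ and every randomized online algorithm, there is a fixed arrival sequence of horizon $12N\Delta$ on which the algorithm meets lag $\Delta$ with probability $O(\sqrt{\Delta^3/N})$. In particular, a constant success probability requires $\Delta=\Omega(N^{1/3})$. $\Diamond$
\end{theorem}
\begin{IEEEproof}
See Appendix G.
\end{IEEEproof}

\section{Conclusion}\label{sec:end}
On oblivious traffic of polynomial duration, a Benes network with no speedup and polylogarithmic control channels can behave, with high probability, exactly like a FIFO output-queued switch followed by a delay of $O(\log^3N)$ slots. Deterministic routing and strict priorities each force a polynomial lag. We have not determined the best randomized lag in this setting, which lies between order $\log N$ and order $\log^3N$, or the least control traffic needed to achieve it.

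\section*{Appendix A -- Proof of Lemma \ref{lem:walk}}
We show by induction on $f$ that, for all $\theta$,
\begin{equation}\label{eq:mgf}
\E\big[\mathbf 1_{G_f}e^{\ip{\theta}{z_f}}\big]\le e^{M\|\theta\|^2/2}.
\end{equation}
This holds for $z_0=0$. Let $C=\sum_{v\in\mathcal V_f}vv^{\top}$ and $\theta'=\theta-C\theta/M$. The event $G_{f+1}$ is contained in $G_f$ and is determined by $z_0,\dots,z_f$. By Hoeffding's lemma, every random sign satisfies $\E e^{s\sigma}\le e^{s\E\sigma+s^2/2}$. On $G_{f+1}$, independence and (\ref{eq:rule}) therefore give
\[
\E\big[e^{\ip{\theta}{z_{f+1}}}\mid\text{past}\big]\le\exp\big(\ip{\theta'}{z_f}+\tfrac12\theta^{\top}C\theta\big).
\]
Now apply (\ref{eq:mgf}) to $\theta'$. By (\ref{eq:spec}) we have $0\preceq C\preceq MI$, so $C^2\preceq MC$ and
\begin{align*}
M\|\theta'\|^2+\theta^{\top}C\theta
&=M\|\theta\|^2-\theta^{\top}C\theta+\theta^{\top}C^2\theta/M\\
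&\le M\|\theta\|^2.
\end{align*}
This proves (\ref{eq:mgf}) for $f+1$. The lemma follows from Markov's inequality with $\theta=\pm ac/(M\|c\|^2)$. \hfill$\blacksquare$

\section*{Appendix B -- Proof of Lemma \ref{lem:fwd}}
(a) Consecutive release times of a packet differ by at least $W$, because $d(p)\ge\alpha(p)$. A packet that has not been discarded therefore reaches each link by its release time. On a last link the release times $d(p)+\Delta$ are distinct, so each packet is sent at its release time. This proves the first claim.

Now let $e$ be a link on the route of $p$. Each supporting group of $e$ contains a module of that route, so Lemma~\ref{lem:load} applies. Release times on $e$ are stamps plus a constant. Hence at most $t'-t+W$ packets are released on $e$ during any interval $[t,t']$.

Suppose that a packet $q$, released at $t'$, is discarded at $e$. Then in every slot of $[t',t'+W-1]$ the link sends another packet released by $t'$. Let $t\le t'$ be the first slot of the busy period that contains these slots. Every packet sent during $[t,t'+W-1]$ was released during $[t,t']$. Together with $q$ they number $t'-t+W+1$, a contradiction. So no packet is discarded on any link of the route of $p$.

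(b) Each link sends packets in order of release. Outside the middle column, the next release time is the previous one plus $W$. One FIFO queue for each pair of an incoming and an outgoing link therefore stays sorted, and an outgoing link only compares two heads. A packet spends at most $2W$ slots in such a module and at most $Q+L+2W$ slots in a middle module. At most two packets enter a module per slot. \hfill$\blacksquare$

\section*{Appendix C -- Proof of Lemma \ref{lem:impl}}
\emph{Primitives.} The first $n$ columns form a butterfly with $N/2$ rows. Suppose that each row holds $R$ records of $O(\Lambda)$ bits. Batcher's bitonic sort \cite{batcher} sorts all records in $O(n)$ sweeps across these columns and back. This takes $O(n^2)$ slots with $O(R\Lambda)$ bits per channel per slot. A segmented prefix computation takes $O(1)$ sweeps.

With $O(1)$ sorts and prefix computations, records that share a key can learn their ranks, add up a field, or copy a field from one of them. One more sort returns them to their origins. Below we have $R=O(L\Lambda)$, with blank records as padding.

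\emph{Counters.} Put $r=24L\Lambda$. Each counter is stored at the middle module of a \emph{home row}, chosen by an $r$-wise independent uniform hash of its name. Names have $O(\Lambda)$ bits, so the hash is specified by a shared seed of $O(r\Lambda)$ bits.

One routing step of one frame touches at most $2NL\Lambda$ counters. In the algorithm of Section~\ref{sec:alg}, this set is independent of the hash. The probability that $r$ of these counters have a given home row is thus at most
\[
\binom{2NL\Lambda}{r}\Big(\frac2N\Big)^r\le\Big(\frac{4eL\Lambda}{r}\Big)^r\le2^{-r}.
\]
There are at most $nNT$ choices of a step, a row and a frame. So such an overflow occurs with probability at most $\delta/2$. If it does, the frame is discarded.

Otherwise, counters are read as follows. Keep one request per counter, and number the requests that share a home row. Each row supplies $r$ numbered carrier records. Match requests to carriers by row and number, return the carriers to their rows, and bring the values back in the same way. Updates are first summed by counter and then carried likewise.

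\emph{Steps.} A routing step sorts the packets by exit module and departure slot, pairs them by rank, reads the counters, draws the signs and writes the updates. The stamping step sorts by output, arrival slot and input. Recursion (\ref{eq:fifo}) is then a prefix computation, since maps of the form $x\mapsto\max\{a,x+b\}$ are closed under composition. The last departure slot of each output is kept at a fixed row, two outputs per row.

Each step uses $O(1)$ primitives. It therefore takes at most $L$ slots for a suitable power of two $L=\Theta(n^2)$, including communication with the input servers. The $n$ steps have disjoint state and work at the same time on consecutive frames. This needs $O(nR\Lambda)=O(n^3\Lambda^2)$ bits per channel per slot. The frame that starts in slot $\alpha$ is finished by slot $\alpha+(n+1)L$. \hfill$\blacksquare$

\section*{Appendix D -- Proof of Theorem \ref{thm:main}}
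We show that all groups are $K$-balanced with probability at least $1-\delta/2$.

Fix a depth $k$. Condition on $b_1,\dots,b_k$ for the packets of all frames, and assume that all groups of smaller depth are $K$-balanced. This fixes the lists $\mathcal V_f$ of depth $k$. It does not affect the random choices of depth $k$, because these never influence a smaller depth.

We first verify (\ref{eq:spec}). By Lemma~\ref{lem:load} with $t=t'$, each input link of depth $k$ is assigned at most $L+4K\le W$ packets of a frame. Each counter $x_u$ therefore occurs in at most $2W$ vectors of that frame. Split $\theta$ and $v$ into their $x$-parts and $y$-parts. A vector has at most two nonzero $x$-entries and at most $2h$ nonzero $y$-entries, all equal to $\pm1$. By Cauchy--Schwarz and Fact~\ref{fact:vec}(b),
\begin{align*}
\sum_v\ip{\theta}{v}^2&\le2\sum_v\ip{\theta_x}{v_x}^2+2\sum_v\ip{\theta_y}{v_y}^2\\
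&\le8W\|\theta_x\|^2+4h\|\theta_y\|^2\le M\|\theta\|^2.
\end{align*}
So Lemma~\ref{lem:walk} applies. We use it twice, noting that $h+1\le\Lambda$.

For a vector $v\in\mathcal V_f$, Fact~\ref{fact:vec}(a) gives
\[
\Pr\big(G_f,\ |\ip{z_f}{v}|>M\big)\le2e^{-M/(4\Lambda)}\le2e^{-4\Lambda}.
\]
If clipping occurs at all, one of these events occurs. There are at most $NT$ vectors.

For a group $U$ and a time $t\in[0,T)$, Fact~\ref{fact:vec}(c) gives
\begin{multline*}
\Pr\big(\text{no clipping},\ |S_U(t)|>K\sqrt{|U|}\big)\\
\le2e^{-K^2/(2M\Lambda)}=2e^{-K/(80\Lambda)}\le2e^{-4\Lambda}.
\end{multline*}
There are fewer than $2N$ groups of depth $k$.

Thus $k$ is the smallest depth with an unbalanced group with probability at most $6NTe^{-4\Lambda}$. Summing over $k$ gives at most $6nNTe^{-4\Lambda}\le\delta/2$.

By Lemmas~\ref{lem:fwd} and~\ref{lem:impl}, with probability at least $1-\delta$ every packet is delivered in slot $d(p)+\Delta$. Since $n\le\Lambda$, we have $W=O(\Lambda^2)$, and (\ref{eq:lag}) gives $\Delta=O(n\Lambda^2)$. The same two lemmas give the bounds on buffers and control traffic. \hfill$\blacksquare$

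\section*{Appendix E -- Proof of Theorem \ref{thm:inf}}
The analysis of routing and forwarding uses only three properties of the traffic: $a(p)\le d(p)$, arrival slots are distinct at each input, and departure slots are distinct at each output. All three survive the removal of packets.

Divide time into epochs of $T=2^h\ge L$ slots, with a uniformly random offset, and align the frames with the epochs. Stamp all packets by (\ref{eq:fifo}). Discard those that arrive in the last $Q+W$ slots of an epoch. Route the remaining packets of each epoch with fresh counters, measuring time from the start of the epoch.

All stamps of these packets lie in the first $T-W$ slots of their epoch. Different epochs therefore never compete for a link. A given packet is discarded on arrival with probability $(Q+W)/T$.

(a) Use \PSB{} with error $\delta/2$ and $h=\lceil c\log_2(NQ/\delta)\rceil$. Then $W=O(h^2)$. For a large absolute constant $c$ we have $(Q+W)/T\le\delta/2$, and the claim follows from the proof of Theorem~\ref{thm:main}.

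(b) We use the following theorem of Kulkarni, Reis and Rothvoss \cite{krr}. There is an absolute constant $c_0$ such that, for any given dimension and number of steps, a randomized online algorithm assigns signs to any fixed sequence of vectors of norm at most one so that every signed prefix sum $Z$ satisfies
\[
\Pr(|\ip{\theta}{Z}|>a)\le2e^{-a^2/c_0}
\]
for all unit vectors $\theta$ and all $a>0$.

Take $L=1$. At each depth, replace (\ref{eq:rule}) by an independent copy of that algorithm. Apply it to our vectors divided by $\sqrt{2h+2}$, padded with zeros to $NT$ steps. Put
\[
K=\Big\lceil(h+1)\sqrt{2c_0\ln(8n^2T/\delta)}\Big\rceil,\qquad W=5K.
\]

Fix a routed packet $p$ and a depth $k$, and condition on the signs of all smaller depths. This fixes the vectors of depth $k$. It also fixes the groups of depth $k$ that meet the route of $p$, of which there are at most $2n$. By Fact~\ref{fact:vec}(c), each of them violates (\ref{eq:bal}) at a given time with probability at most $\delta/(4n^2T)$. A union bound over depths, groups and times, together with Lemma~\ref{lem:fwd}(a), shows that $p$ is lost with probability at most $\delta/2$.

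Finally, take $h=\lceil c\log_2(2nQ/\delta)\rceil$ with $c$ a large absolute constant. Then $W=O(h^{3/2})$ and $(Q+W)/T\le\delta/2$, and (\ref{eq:lag}) gives the stated lag. \hfill$\blacksquare$

\section*{Appendix F -- Proof of Theorem \ref{thm:det}}
In this proof, all modules have depth $0$. Put
\[
\kappa=12\Delta+4,\quad m=\kappa(6\Delta+1)^2,\quad g=2m+\Delta+1.
\]
Then $4\kappa\le N$. In a \emph{base slot}, input $s$ sends a packet to output $s$ for each $s<2\kappa$.

Call a packet \emph{foreign} if its entry and exit modules have different indices. For $i<\kappa$, let $D_i$ be the sum of $b_1$ over the foreign packets so far with exit module $i$, minus the same sum over those with entry module $i$.

\emph{The sequence.} Fix a deterministic online algorithm. Begin with $m+g$ base slots. In the first $m$ of them, input $2\kappa+s$ also sends to output $s$, for each $s<2\kappa$. Each of these outputs then has a backlog of $m$ packets in the reference switch.

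The end of this opening, and the end of each round defined next, is a \emph{checkpoint}. At a checkpoint we stop if a foreign packet has missed its deadline, or if $|D_i|>6\Delta+1$ for some $i$.

Otherwise the $\kappa$ integers $D_i$ take at most $\kappa-1$ values. Choose the first pair $i\ne j$ with $D_i=D_j$, and play a \emph{round} of $g$ base slots with one change. In its first slot, take the packet for the output of module $i$ with the larger backlog, and address it instead to the output of module $j$ with the smaller backlog. Break ties by output number.

During the first $m$ rounds, none of the outputs $s<2\kappa$ is idle in the reference switch, and no backlog exceeds $2m$. The two backlogs at a module differ by at most one. By the choice of $g$, every foreign packet is due before the next checkpoint, so its sign is known there unless we stop.

A round changes $D_i$ and $D_j$ by $1$ in opposite directions, so it raises $\sum_lD_l^2$ by exactly $2$. After $m$ rounds this sum would exceed $\kappa(6\Delta+1)^2$. We therefore stop after at most $m$ rounds.

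Suppose that we stop after $t$ slots. Choose $i$ with $|D_i|>6\Delta+1$, or $i=0$ if a deadline was missed. Append $g$ slots in which only the two inputs of module $i$ are active. In each of these slots they send one packet to each output of exit module $\kappa$, which has been unused so far.

\emph{Failure.} Assume that the algorithm meets lag $\Delta$ on the whole sequence. Among the packets of the first $t$ slots, let $A$ contain those with entry module $i$, and let $B$ contain those with exit module $i$. Packets that are not foreign cancel, so
\[
D_i=\sum_{p\in B}b_1(p)-\sum_{p\in A}b_1(p).
\]

Entry module $i$ handles $2(t+g)$ packets in all, each with $d(p)<t+g$. Its two outgoing links are therefore idle at most $2\Delta$ times in total during the first $t+g+\Delta$ slots. In particular, each of them carries at least $t-2\Delta$ packets during the first $t$ slots. These packets belong to $A$, and $|A|=2t$. Hence $|\sum_{A}b_1|\le4\Delta$.

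Let $r\ge r'$ be the numbers of packets of $B$ for the two outputs, so that $r-r'\le1$. These outputs were never idle, so $d(p)<r$ for all $p\in B$. Each link into exit module $i$ therefore carries at most $r+\Delta$ packets of $B$. Hence
\[
\Big|\sum_{B}b_1\Big|\le2(r+\Delta)-(r+r')\le2\Delta+1.
\]
Together these give $|D_i|\le6\Delta+1$, a contradiction.

\emph{Counting.} A sequence without rounds is determined by $i$. Any other is determined by the first vector $D$, the number of rounds, one sign for each round but the last, and $i$. This leaves at most
\[
\kappa+\kappa(12\Delta+3)^{\kappa}2^{m}=2^{O(\Delta^3)}
\]
sequences. Each has horizon $O(mg)=O(\Delta^6)$ and waiting bound $2m$. A randomized algorithm fails on at least one of them for every outcome of its random choices, which proves the last assertion. \hfill$\blacksquare$

\section*{Appendix G -- Proof of Theorem \ref{thm:prio}}
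We use the Kolmogorov--Rogozin inequality \cite{rogozin}. If $Y_j$ are independent integer random variables with largest point probabilities $\pi_j$, then every point probability of $\sum_jY_j$ is at most $c_1(\sum_j(1-\pi_j))^{-1/2}$, for an absolute constant $c_1$.

We may assume $N\ge256$. Put
\[
P=N/2,\quad g=8\Delta,\quad m=gP,\quad \ell=P/128.
\]
There are $P$ middle modules. Each has one link that serves the \emph{upper inputs} $0,\dots,P-1$ and one that serves the \emph{upper outputs} $0,\dots,P-1$.

\emph{The sequence.} Let $\tau_0,\dots,\tau_{P-1}$ be independent and uniform on $\{0,\dots,m/2-1\}$. For each $j<P$:
\begin{itemize}
\item In every slot of $[jg,(j+1)g)$, every upper input sends a low packet to output $j$.
\item In every slot of $[0,m+\tau_j)$, input $P+j$ sends a high packet to output $j$.
\item In every slot of $[m,3m)$, input $j$ sends a high packet to output $P+j$.
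\end{itemize}
Number the low packets for output $j$ by $i=0,\dots,m-1$ in FIFO order. Packet $i$ departs in slot $m+\tau_j+i$. The horizon is $3m=12N\Delta$.

By averaging, it suffices to bound the success probability of a deterministic algorithm over the choice of $\tau$. Its actions before slot $m$ do not depend on $\tau$.

\emph{Low packets are placed early.} The upper inputs send $3mP$ packets, all with $d(p)<3m$. If the algorithm succeeds, their $P$ links into the middle column are idle at most $P\Delta$ times in the first $3m+\Delta$ slots. So at the end of each slot before $m$, at most $P\Delta$ of the low packets that have arrived have not yet reached the middle column. We may assume this property, since otherwise the algorithm fails for every $\tau$.

Call a low packet for output $j$ \emph{prompt} if it reaches the middle column before slot $(j+1)g$. For each $j$, all but at most $P\Delta$ of these packets are prompt, and each middle module receives at most $g$ prompt ones.

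Let $I=[3m/2,\,3m/2+\ell)$. Let $Y_{jw}$ count the low packets for output $j$ that reach middle module $w$ before slot $m$ and have $d(p)\in I$. Put $Y_w=\sum_jY_{jw}$. The variable $Y_{jw}$ depends only on $\tau_j$.

\emph{Success forces concentration.} Every upper output is busy in the reference switch throughout $[0,2m)$. For $t\le2m$, let $C_w(t)$ count the packets for upper outputs that use middle module $w$ and have $d(p)<t$. If the algorithm succeeds, then $C_w(t)\le t+\Delta$ and $\sum_wC_w(t)=Pt$. Hence $\sum_w|C_w(t)-t|\le2P\Delta$.

Apply this at both ends of $I$. All departures from upper outputs during $I$ are low packets, and at most $P\Delta$ of them are left out of the counts $Y_w$. Success therefore implies
\begin{equation}\label{eq:conc}
\sum_w|Y_w-\ell|\le5P\Delta.
\end{equation}

\emph{Concentration is unlikely.} Fix $j$. A low packet with number $i\in[\ell,m/2]$ has $d(p)\in I$ with probability exactly $2\ell/m=1/(512\Delta)$. The prompt packets with such numbers use at least
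\[
(m/2-\ell-P\Delta)/g\ge(3/8-1/1024)P
\]
middle modules. Since $\sum_w\E Y_{jw}\le\ell$, at most $2\ell=P/64$ modules have $\E Y_{jw}>1/2$. So for at least $P/3$ modules $w$,
\begin{equation}\label{eq:spread}
\Pr(Y_{jw}=0)\ge\frac12,\qquad\Pr(Y_{jw}\ge1)\ge\frac1{512\Delta}.
\end{equation}
In that case the largest point probability of $Y_{jw}$ is at most $1-1/(512\Delta)$.

By counting pairs $(j,w)$, there is a set $\mathcal W$ of at least $P/6$ modules, each of which satisfies (\ref{eq:spread}) for at least $P/6$ values of $j$. For $w\in\mathcal W$, the Kolmogorov--Rogozin inequality gives
\[
\Pr(|Y_w-\ell|\le60\Delta)=O\big(\Delta\sqrt{\Delta/P}\big).
\]
Under (\ref{eq:conc}), at most $P/12$ modules have $|Y_w-\ell|>60\Delta$. Success thus requires the event above for at least half of $\mathcal W$. By Markov's inequality, this has probability $O(\sqrt{\Delta^3/N})$. \hfill$\blacksquare$

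\begin{thebibliography}{99}
\bibitem{hw} L. Huang and J. Walrand. A Benes packet network. arXiv:1208.0561, 2012.
\bibitem{cgmp} S.-T. Chuang, A. Goel, N. McKeown, and B. Prabhakar. Matching output queueing with a combined input/output-queued switch. \emph{IEEE J. Sel. Areas Commun.}, 17(6), 1999.
\bibitem{izm} S. Iyer, R. Zhang, and N. McKeown. Routers with a single stage of buffering. \emph{Proc. ACM SIGCOMM}, 2002.
\bibitem{im} S. Iyer and N. McKeown. Analysis of the parallel packet switch architecture. \emph{IEEE/ACM Trans. Netw.}, 11(2), 2003.
\bibitem{kes} I. Keslassy, S.-T. Chuang, K. Yu, D. Miller, M. Horowitz, O. Solgaard, and N. McKeown. Scaling Internet routers using optics. \emph{Proc. ACM SIGCOMM}, 2003.
\bibitem{ah} H. Attiya and D. Hay. The inherent queuing delay of parallel packet switches. \emph{IEEE Trans. Parallel Distrib. Syst.}, 17(9), 2006.
\bibitem{st} G. D. Stamoulis and J. N. Tsitsiklis. The efficiency of greedy routing in hypercubes and butterflies. \emph{IEEE Trans. Commun.}, 42(11), 1994.
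\bibitem{aw} T. Ameen and W. Wang. Approaching optimal scaling of queue size for an input-queued switch. arXiv:2610.37521, 2026.
\bibitem{ofan} S. McClure, E. Cohen, J. Krebs, A. Shpiner, M. Silberstein, S. Shenker, S. Ratnasamy, and I. Keslassy. Ofan: Optimal load balancing for AI training. arXiv:2610.07230, 2026.
\bibitem{benes} V. E. Bene\v{s}. \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}. Academic Press, 1965.
\bibitem{lpv} G. Lev, N. Pippenger, and L. G. Valiant. A fast parallel algorithm for routing in permutation networks. \emph{IEEE Trans. Comput.}, C-30(2), 1981.
\bibitem{carpool} M. Ajtai, J. Aspnes, M. Naor, Y. Rabani, L. J. Schulman, and O. Waarts. Fairness in scheduling. \emph{J. Algorithms}, 29(2), 1998.
\bibitem{als} R. Alweiss, Y. P. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. \emph{Proc. ACM STOC}, 2021.
\bibitem{bjss} N. Bansal, H. Jiang, S. Singla, and M. Sinha. Online vector balancing and geometric discrepancy. \emph{Proc. ACM STOC}, 2020.
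\bibitem{vzf} D. Verma, H. Zhang, and D. Ferrari. Delay jitter control for real-time communication in a packet switching network. \emph{Proc. IEEE TriComm}, 1991.
\bibitem{batcher} K. E. Batcher. Sorting networks and their applications. \emph{Proc. AFIPS Spring Joint Computer Conference}, 1968.
\bibitem{krr} J. Kulkarni, V. Reis, and T. Rothvoss. Optimal online discrepancy minimization. \emph{Proc. ACM STOC}, 2024.
\bibitem{rogozin} B. A. Rogozin. An estimate for concentration functions. \emph{Theory Probab. Appl.}, 6(1), 1961.
\end{thebibliography}

\end{document}
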